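# Detectability thresholds of general modular graphs with bounded contrast, up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information-theoretic detectability threshold $c^*$ of sparse stochastic block models whose clusters have equal expected degrees. For an arbitrary modular pattern, we show that $1/\Lambda\le c^*\le 2(K+2)/(3\Lambda)$. Here $\Lambda$ is an explicit entropic counterpart of the squared second eigenvalue, and the contrast $K$ is the ratio of the largest connection probability to the mean one. The lower bound is the known second-moment bound. The upper bound is new, and its constant does not depend on the number, sizes or arrangement of the clusters. Its limiting value $2$ as $K\to1$ is optimal. We also prove a Cheeger inequality for detectability. At bounded contrast, $c^*$ lies between constant multiples of $h^{-1/2}$ and $h^{-1}$, where $h$ measures the best coarse-graining of the clusters. Neither exponent can be improved.

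## I. Introduction

A partition returned by a clustering algorithm is meaningful only if the graph carries information about the structure being sought. The stochastic block model makes this question precise. Below a critical average degree $c^*$, the *detectability threshold*, no estimator finds the planted clusters better than chance.

Linear stability analysis of belief propagation gives a candidate for this threshold, the Kesten–Stigum (KS) bound [1]. Efficient algorithms succeed above it [2–5]. In symmetric models it equals $c^*$ for two clusters [2,3], for three clusters [6,7], and for four clusters at large degree [6]. With more clusters it can exceed $c^*$ by an arbitrarily large factor [5,8], and the order of $c^*$ is known for the planted partition model [8,9]. Variational formulas are available under a convexity hypothesis [10], and in the Gaussian limit at fixed rank [11].

Much less is known about how $c^*$ depends on a general pattern. Kawamoto and Kabashima [12] encoded the pattern as a *module graph* and expressed the KS bound through its second eigenvalue. They concluded that some patterns cannot be inferred at any noise level, and argued from Cheeger's inequality that hierarchy among the clusters makes inference easier. They left the information-theoretic limits open. Banks, Moore, Neeman and Netrapalli [8] proved a general lower bound on $c^*$ by the second moment method. That bound is not exact in general [13], and we know of no earlier result that limits its error uniformly over patterns.

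In this paper, we give such a limit for all models with equal expected degrees. The second-moment bound is within a factor $2(K+2)/3$ of the true threshold, where $K$ is the contrast (Theorem 1). This determines the order of $c^*$ for every pattern of bounded contrast, however many clusters it has. We then compare the threshold with coarse-grainings of the module graph (Theorem 2). Two examples show that the limiting factor $2$ and the exponents of this comparison are optimal.

The main step bounds the second moment of a noisy likelihood ratio by the relative entropy before the noise is added. It uses reverse hypercontractivity [14,15], which was applied to converse theorems in Ref. [16]. Samorodnitsky's inequality [17] is similar in spirit, and a factor $1/2$ of the same kind occurs in a conjecture of Kahane on Gaussian multiplicative chaos (see Ref. [18]).

## II. Stochastic block model

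Each of $N$ vertices independently receives a label $\sigma_i\in[q]=\{1,\dots,q\}$, with probabilities $\gamma_s>0$. Given the labels, each pair $i<j$ is joined independently with probability $c\,w_{\sigma_i\sigma_j}/N$. We write $A$ for the adjacency matrix. The matrix $w$ is symmetric, nonnegative and nonconstant. Throughout the paper we assume
$$
\sum_t\gamma_t w_{st}=1\qquad\text{for every }s, \tag{1}
$$
so that every cluster has expected degree $c$. Without (1), the degrees alone are informative at every $c>0$. The limit $N\to\infty$ is always taken first. The letter $C$ denotes absolute constants.

Put $\xi_{st}=w_{st}-1$, and let $\mathbb E_s$ denote the average over $s\sim\gamma$. The transfer operator on $L^2(\gamma)$ is $(Tf)(s)=\mathbb E_t\,\xi_{st}f(t)$. We define
$$
\nu=\|T\|,\qquad V=\max_s\mathbb E_t\,\xi_{st}^2,\qquad K=\max_{s,t}w_{st}.
$$
Then $\nu^2\le V\le K-1$. The KS bound is $c=1/\nu^2$, and we call $K$ the *contrast*.

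In the regular ensemble of Ref. [12], the clusters have equal sizes and the module graph has a $0/1$ adjacency matrix $W$ with row sums $a$. Pairs with $W_{st}=0$ are joined $\epsilon$ times as often as pairs with $W_{st}=1$. In this case
$$
\xi_{st}=\theta\Big(\frac qa W_{st}-1\Big),\qquad
\theta=\frac{a(1-\epsilon)}{a+(q-a)\epsilon},\qquad
K=\frac{q}{a+(q-a)\epsilon}, \tag{2}
$$
and $\nu=\theta|\lambda_2|/a$, where $\lambda_2$ is the second eigenvalue of $W$ in magnitude. Since $K\le\min(q/a,1/\epsilon)$, the contrast is bounded if the module graph is dense or the noise is bounded away from zero.

For two labelings $\sigma,\sigma'$, let $\hat\alpha_{ss'}$ be the fraction of vertices with $\sigma_i=s$ and $\sigma'_i=s'$. Let $\Delta$ be $\hat\alpha$ minus the product of its marginals. The *overlap* is the maximum of $\sum_s\Delta_{s\varpi(s)}$ over permutations $\varpi$. Following Ref. [8], we call the model *detectable* if, for some estimator, the overlap with $\sigma$ exceeds a positive constant with probability bounded away from zero. Random deletion of edges shows that this property is monotone in $c$. Its threshold is $c^*$.

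A *coupling* is a distribution $\alpha$ on $[q]^2$ with both marginals equal to $\gamma$. Define
$$
B(\alpha)=\sum_{s,s',t,t'}\alpha_{ss'}\alpha_{tt'}\xi_{st}\xi_{s't'},\qquad
I(\alpha)=\sum_{s,s'}\alpha_{ss'}\log\frac{\alpha_{ss'}}{\gamma_s\gamma_{s'}},
$$
and
$$
\Lambda=\sup_{\alpha\ne\gamma\otimes\gamma}\frac{B(\alpha)}{2I(\alpha)}, \tag{3}
$$
where the supremum is over couplings. Replacing $2I$ by its quadratic approximation, the $\chi^2$ divergence, turns (3) into $\nu^2$. We use the following result.

**Second-moment bound** ([8], Theorem 2). *Under (1), if $c\Lambda<1$, the model is contiguous to the Erdős–Rényi graph and is not detectable.*

The quantity called $Q$ in that theorem equals $c\Lambda$.

## III. Bayesian inference and the likelihood ratio

Let $\pi$ be the prior on labelings, $P_\sigma$ the law of $A$ given $\sigma$, and $P=\sum_\sigma\pi(\sigma)P_\sigma$. Let $Q$ be the Erdős–Rényi law with edge probability $c/N$. We write
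$$
L=P/Q,\qquad D=\mathbb E_P\log L .
$$
For any two labelings,
$$
\sum_{i<j}\xi_{\sigma_i\sigma_j}\xi_{\sigma'_i\sigma'_j}=\frac{N^2}{2}B(\hat\alpha)+O(N). \tag{4}
$$

### A. Posterior samples

We first record two standard facts (compare Refs. [10,13]).

**Lemma 1.** *Let $\sigma'$ be drawn from the posterior given $A$, and let $\hat\alpha$ be the table of $(\sigma,\sigma')$.*

*(a) If $\liminf D/N>0$, the model is detectable, with $\sigma'$ as the estimator.*

*(b) If $\hat\alpha\to\gamma\otimes\gamma$ in probability, the model is not detectable.*

*Proof.* (a) Order the vertex pairs $e=ij$, and write $\xi_e=\xi_{\sigma_i\sigma_j}$. We use the chain rule, bound each relative entropy by the $\chi^2$ divergence, and apply Jensen's inequality:
$$
D\le\frac{c}{N-c}\sum_e\mathbb E\big(\mathbb E[\xi_e\mid A_{<e}]\big)^2
\le\frac{c}{N-c}\sum_e\mathbb E\big(\mathbb E[\xi_e\mid A]\big)^2 .
$$
The labelings $\sigma,\sigma'$ are independent and identically distributed given $A$. By (4), the right side is $\frac{cN}{2}\mathbb E B(\hat\alpha)+O(1)$.

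The function $B$ is continuous and vanishes at $\gamma\otimes\gamma$, and both marginals of $\hat\alpha$ tend to $\gamma$. Hence $\sum\Delta_{ss'}^2$ exceeds a positive constant with probability bounded away from zero. The matrix with entries $(1+\Delta_{ss'})/q$ is doubly stochastic, so it is an average of permutation matrices. The overlap is therefore at least $\sum\Delta_{ss'}^2/q$.

(b) Fix $s,s'$ and an estimator $\hat\sigma$. Let $f=\mathbf 1_{\{s\}}-\gamma_s$ and $X=N^{-1}\sum_if(\sigma_i)\mathbf 1\{\hat\sigma_i=s'\}$. Conditioning on $A$ and applying Cauchy–Schwarz gives
$$
(\mathbb EX^2)^2\le\frac1{N^2}\sum_{i,j}\mathbb E\big(\mathbb E[f(\sigma_i)f(\sigma_j)\mid A]\big)^2
=\mathbb E\Big(\frac1N\sum_if(\sigma_i)f(\sigma'_i)\Big)^2\to0 .
$$
Up to an error vanishing in probability, $X$ is the entry $\Delta_{ss'}$ for $(\sigma,\hat\sigma)$. ∎

### B. Adding noise to the graph

Fix $\beta>3K/8$. We form a graph $\tilde A$ from $A$ by treating the pairs independently. An edge is kept with probability $3/4$, and a non-edge becomes an edge with probability $\beta c/N$. This operation does not use the labels.

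**Lemma 2.** *For all large $N$, every $\sigma$, and every positive function $f$ on the support of $P_\sigma$,*
$$
\mathbb E\,\frac{1}{\mathbb E[f(A)\mid\tilde A]}\le\exp\big(-\mathbb E\log f(A)\big), \tag{5}
$$
*where all expectations are taken with $A\sim P_\sigma$.*

*Proof.* Consider first one pair, with edge probability $\omega\le cK/N$. The case $\omega=0$ is trivial. Otherwise, normalize $f(0)=1$ and $f(1)=1+u$, where $u>-1$. Let $\rho_j=\Pr(A=1\mid\tilde A=j)$. By the choice of $\beta$, there is $\eta>0$ such that, for large $N$,
$$
\omega/4\le\rho_0\le\omega\le\rho_1\le 2/3-\eta .
$$
The left side of (5) equals $1-\omega J(u)$, where
$$
J(u)=\frac34\,\frac{u}{1+\rho_1u}+\frac14\,\frac{u}{1+\rho_0u}.
$$
The right side is $(1+u)^{-\omega}\ge1-\omega\log(1+u)$.

We use the Padé bound
$$
\log(1+u)\le\frac34\,\frac{u}{1+2u/3}+\frac u4\qquad(u>-1). \tag{6}
$$
It holds because the right side minus the left side vanishes at $0$ and has derivative $u^3/[(1+u)(3+2u)^2]$. For $-1<u\le48$, the function $J(u)$ exceeds the right side of (6) by at least
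$$
\Big(\frac{3\eta}{4\cdot33^2}-\frac{\rho_0}{2}\Big)u^2 .
$$
This is nonnegative for large $N$, which proves (5) in that range.

For $u\ge48$, the left side of (5) is at most $1/(1+\rho_0u)\le1/(1+\omega u/4)$. By concavity,
$$
(1+u)^\omega\le1+2\omega\big(\sqrt{1+u}-1\big)\le1+\omega u/4 .
$$
This proves (5) for one pair.

Now suppose that (5) holds for two independent systems $(A_1,\tilde A_1)$ and $(A_2,\tilde A_2)$. Put $f_1(A_1,\tilde A_2)=\mathbb E[f\mid A_1,\tilde A_2]$. We apply (5) to the first system, then Hölder's inequality, then (5) to the second system:
$$
\mathbb E\frac1{\mathbb E[f\mid\tilde A_1,\tilde A_2]}
\le\mathbb E_{\tilde A_2}\exp\Big(\mathbb E_{A_1}\log\frac1{f_1}\Big)
\le\exp\Big(\mathbb E_{A_1}\log\mathbb E_{\tilde A_2}\frac1{f_1}\Big)
\le e^{-\mathbb E\log f}.
$$
Induction on the number of pairs completes the proof. ∎

A large second moment does not by itself imply detectability, since it may be caused by rare graphs. The next proposition shows that exponential growth of the second moment after the noise is added does force $D$ to be of order $N$.

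**Proposition 1.** *For every $c>0$ and every coupling $\alpha$,*
$$
\liminf_{N\to\infty}\frac DN\ \ge\ \frac{3c}{4(K+2)}B(\alpha)-I(\alpha). \tag{7}
$$

*Proof.* Let $\tilde P_\sigma$ and $\tilde Q$ be the laws of $\tilde A$ when $A\sim P_\sigma$ and $A\sim Q$, respectively. In the planted model, put
$$
g_\sigma(\tilde A)=\mathbb E\big[1/L(A)\mid\sigma,\tilde A\big].
$$
Because the noise does not depend on $\sigma$,
$$
\sum_\sigma\pi(\sigma)\tilde P_\sigma(\tilde A)g_\sigma(\tilde A)
=\sum_{A:\,L(A)>0}Q(A)\Pr(\tilde A\mid A)\le\tilde Q(\tilde A). \tag{8}
$$

Let $S$ be the set of labelings with prescribed cluster sizes. Since $L$ is invariant under permutations of the vertices, $\mathbb E[\log L\mid\sigma]$ takes a single value $D_S$ on $S$. Lemma 2 with $f=1/L$ gives
$$
\sum_{\tilde A}\frac{\tilde P_\sigma(\tilde A)}{g_\sigma(\tilde A)}\le e^{D_S}\qquad(\sigma\in S). \tag{9}
$$
Let $\tilde P_S$ be the average of $\tilde P_\sigma$ over $S$. By Cauchy–Schwarz,
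$$
\tilde P_S^{\,2}\le\Big(\frac1{|S|}\sum_{\sigma\in S}\tilde P_\sigma g_\sigma\Big)\Big(\frac1{|S|}\sum_{\sigma\in S}\frac{\tilde P_\sigma}{g_\sigma}\Big).
$$
By (8), the first factor is at most $\tilde Q/\pi(S)$. Dividing by $\tilde Q$, summing over $\tilde A$ and using (9), we obtain
$$
M_S:=\sum_{\tilde A}\frac{\tilde P_S(\tilde A)^2}{\tilde Q(\tilde A)}\le\frac{e^{D_S}}{\pi(S)}.
$$
There are at most $(N+1)^q$ classes $S$. Taking logarithms and averaging gives
$$
D\ge\sum_S\pi(S)\log M_S-q\log(N+1). \tag{10}
$$

It remains to evaluate $M_S$, which is always at least $1$. Under $\tilde Q$, the edge probability is $(3/4+\beta)c/N+O(N^{-2})$. Under $\tilde P_\sigma$, it differs from this by $(3/4)c\,\xi_{\sigma_i\sigma_j}/N+O(N^{-2})$. Set $\kappa=(3/4)^2/(3/4+\beta)$. For independent uniform $\sigma,\sigma'\in S$, Eq. (4) gives
$$
M_S=\mathbb E\prod_{i<j}\Big(1+\frac{\kappa c}{N}\xi_{\sigma_i\sigma_j}\xi_{\sigma'_i\sigma'_j}+O(N^{-2})\Big)
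=\mathbb E\,e^{\kappa cNB(\hat\alpha)/2+O(1)} .
$$

With probability tending to one, the cluster sizes are within $N^{2/3}$ of $N\gamma$. For such sizes there is an attainable table $\hat\alpha=\alpha+o(1)$. By Stirling's formula, its probability is $e^{-NI(\alpha)+o(N)}$. Thus (10) yields
$$
\liminf D/N\ge\kappa cB(\alpha)/2-I(\alpha).
$$
As $\beta\downarrow3K/8$, we have $\kappa\to3/[2(K+2)]$, which proves (7). ∎

## IV. Detectability threshold

**Theorem 1.** *For every stochastic block model satisfying (1),*
$$
\frac1\Lambda\ \le\ c^*\ \le\ \frac{2(K+2)}{3}\cdot\frac1\Lambda . \tag{11}
$$

*Proof.* The first inequality is the second-moment bound. If $c\Lambda>2(K+2)/3$, the right side of (7) is positive for some coupling, and Lemma 1(a) applies. ∎

For the ensemble (2), the two sides of (11) differ by a factor of at most $8/3$ whenever $a\ge q/2$ or $\epsilon\ge1/2$. Moreover, $\Lambda=\theta^2\Lambda_0$, where $\Lambda_0$ is the value at $\epsilon=0$. The pattern is therefore undetectable at every noise level if $c<1/\Lambda_0$. It is detectable at all small noise levels if $c>2(q/a+2)/(3\Lambda_0)$.

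The theorem also gives the size of the region in which detection is possible below the KS bound. In any family of bounded contrast, the ratio of the KS bound to $c^*$ has the same order as $\Lambda/\nu^2$.

### A. A Cheeger inequality for detectability

We now relate $\Lambda$ to the hierarchy of the clusters. Let $\mathcal P$ be a partition of $[q]$, and let $\xi(S,S')$ be the $\gamma$-weighted average of $\xi$ over $S\times S'$. Define
$$
\mathcal E(\mathcal P)=\sum_{S,S'\in\mathcal P}\gamma(S)\gamma(S')\,\xi(S,S')^2,\qquad
H(\mathcal P)=-\sum_{S\in\mathcal P}\gamma(S)\log\gamma(S),
$$
and
$$
h=\max_{|\mathcal P|\ge2}\frac{\mathcal E(\mathcal P)}{H(\mathcal P)} .
$$
Thus $h$ is the largest amount of structure per unit of entropy that survives a merging of clusters. For example, a cut $\{S,S^c\}$ of a noiseless regular module graph has $\mathcal E=(1-\varphi/\gamma(S^c))^2$, where $\varphi=|E(S,S^c)|/(a|S|)$ is its edge expansion.

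**Theorem 2.** *Under (1),*
$$
h/2\le\Lambda\le C\sqrt{Vh},\qquad\text{and hence}\qquad
\frac1{C\sqrt{Vh}}\le c^*\le\frac{4(K+2)}{3h}. \tag{12}
$$
*If $T$ is positive or negative semidefinite, then also $\Lambda\le Ch\log^2(2+V/h)$.*

If all rows of $\xi$ have the same norm, the partition into singletons gives $V/h\le\log q$. For semidefinite patterns of this kind with bounded contrast, $c^*$ therefore equals $1/h$ up to a factor $O((\log\log q)^2)$ as $q\to\infty$.

For the proof, we identify kernels on $[q]^2$ with operators on $L^2(\gamma)$, in the same way as $\xi$ with $T$. The Hilbert–Schmidt norm $\|\cdot\|_2$ is then the norm of the kernel in $L^2(\gamma\otimes\gamma)$. If $\Pi$ is the projection onto functions constant on the cells of $\mathcal P$, then $\mathcal E(\mathcal P)=\|\Pi T\Pi\|_2^2$. For kernels $k,k'$, define the symmetric form
$$
\mathcal B(k,k')=\langle TkT,k'\rangle=\langle Tk,k'T\rangle .
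$$
We first split a coupling into a heavy part and a light part.

**Lemma 3.** *Let $\alpha$ be a coupling with density $r=\alpha/(\gamma\otimes\gamma)$, and write $I=I(\alpha)$. For $R\ge e^2$, put $k=r\mathbf 1\{r>R\}$, $d=r-1-k$ and $\tau=\mathbb E_{s,s'}k$. Then*
$$
\tau\le\frac{I}{\log R-1},\qquad \mathbb E_{s,s'}\,k\log k\le2I .
$$
*Moreover, $B(\alpha)=\mathcal B(d,d)+2\mathcal B(k,d)+\mathcal B(k,k)$, where*
$$
|\mathcal B(d,d)|\le2\nu^2RI,\qquad
|\mathcal B(k,d)|\le\nu\sqrt{2RV\tau I},\qquad
|\mathcal B(k,k)|\le V\tau .
$$

*Proof.* We have $I=\mathbb E_{s,s'}\phi(r)$, where $\phi(r)=r\log r-r+1\ge0$. The inequality $\phi(r)\ge r(\log r-1)$ gives the first two claims. Since $\phi''\ge1/R$ on $(0,R]$ and $d=-1$ where $r>R$, we also have $\|d\|_2^2\le2RI$.

The expansion of $B(\alpha)$ holds because $T$ annihilates constants. The row means $m(s)=\mathbb E_{s'}k(s,s')$ are at most $1$, so the triangle inequality gives $\|kT\|_2^2\le V\,\mathbb E_sm(s)^2\le V\tau$. Likewise, $\|Tk\|_2^2\le V\tau$. The three bounds now follow from Cauchy–Schwarz. ∎

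*Proof of Theorem 2.* Given $\mathcal P$, draw $s$ from $\gamma$, and draw $s'$ from $\gamma$ conditioned on the cell of $s$. This coupling has $B=\mathcal E(\mathcal P)$ and $I=H(\mathcal P)$. Hence $\Lambda\ge h/2$. The upper bounds take four steps.

*Step 1: the light part.* Let $f$ be a unit eigenfunction of $T$ with eigenvalue $\pm\nu$. Partition the clusters according to the integer nearest to $f$. This integer has a bounded second moment, so $H(\mathcal P)\le C$. Also $\|f-\Pi f\|^2\le1/4$, and expanding the quadratic form gives
$$
|\langle\Pi f,T\Pi f\rangle|\ge\nu\big(1-3\|f-\Pi f\|^2\big)\ge\nu/4 .
$$
Therefore
$$
\nu^2\le Ch. \tag{13}
$$

Fix a coupling and apply Lemma 3 with $R=e^2$, so that $\tau\le I$. By (13) and $\nu^2\le V$,
$$
B(\alpha)\le C\sqrt{Vh}\,I+\mathcal B(k,k).
$$
If $T$ is semidefinite, the form $\mathcal B$ is positive semidefinite, and
$$
B(\alpha)\le2\mathcal B(d,d)+2\mathcal B(k,k)\le ChI+2\mathcal B(k,k).
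$$
In both cases it remains to bound $\mathcal B(k,k)$.

*Step 2: singular values of the heavy part.* Let $m(s),m'(s')\le1$ be the row and column means of $k$. Let $M$ and $M'$ denote multiplication by $m^{1/4}$ and $m'^{1/4}$. Write $k=M\hat kM'$, with $\hat k=0$ wherever $k=0$. By Cauchy–Schwarz,
$$
\langle f,\hat kg\rangle^2\le\mathbb E_s\big[\sqrt m\,f^2\big]\,\mathbb E_{s'}\big[\sqrt{m'}\,g^2\big].
$$
Thus the singular values $x_i$ of $\hat k$ lie in $[0,1]$. Let $e_i$ and $e_i'$ be its left and right singular vectors. With $\hat T=MTM$ and $\hat T'=M'TM'$,
$$
\mathcal B(k,k)=\sum_{i,j}x_ix_j\langle e_i,\hat Te_j\rangle\langle e'_i,\hat T'e'_j\rangle\le\frac{Z+Z'}2 .
$$
Here $Z=\sum_{i,j}x_ix_j\langle e_i,\hat Te_j\rangle^2$, and $Z'$ is the same quantity for the transposed coupling. It suffices to bound $Z$.

Let $E_x$ be the projection onto the span of the $e_i$ with $x_i\ge x$. Then
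$$
Z=\int_0^1\!\!\int_0^1Y(x,y)\,dx\,dy,\qquad Y(x,y)=\|E_x\hat TE_y\|_2^2 .
$$
A first bound is
$$
Y(x,y)\le\|\hat T\|_2^2=\mathbb E_{s,t}\sqrt{m(s)m(t)}\,\xi_{st}^2\le\mathbb E_{s,t}\,m(s)\xi_{st}^2\le VI. \tag{14}
$$

*Step 3: rounding to a partition.* We claim that
$$
Y(x,x)\le ChI/x^2 . \tag{15}
$$
We use a random partition related to the Poisson functional representation [19]. Draw a Poisson process of points $(s',z)\in[q]\times(0,\infty)$ with intensity $x^{-2}\gamma_{s'}\sqrt{m'(s')}\,dz$. Each point defines the set $\{s:k(s,s')>z\}$, and only finitely many of these sets are nonempty. Let $\mathcal P$ be the partition they generate.

For any function $g$, the random function
$$
F(s)=x^2\sum_{(s',z)}m'(s')^{-3/4}g(s')\,\mathbf 1\{k(s,s')>z\}
$$
is constant on the cells of $\mathcal P$. The formulas for the mean and variance of a Poisson sum give
$$
\mathbb EF=M\hat kg,\qquad \mathbb E\|F-\mathbb EF\|^2\le x^2\|g\|^2 .
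$$
Consequently, for every $f$,
$$
\mathbb E\|\Pi f\|^2\ge\mathbb E\big[2\langle f,F\rangle-\|F\|^2\big]
\ge2\langle Mf,\hat kg\rangle-\|\hat kg\|^2-x^2\|g\|^2 .
$$
Choose $g$ with $\hat kg=\frac12E_xMf$ and $x\|g\|\le\|\hat kg\|$. This proves the operator inequality $\mathbb E\Pi\succeq\frac12ME_xM$.

The expression $\operatorname{tr}(TXTX')$ is increasing in each of the positive semidefinite operators $X,X'$. Let $\mathcal P_1,\mathcal P_2$ be independent copies of $\mathcal P$, with common refinement $\mathcal P_{12}$. Then
$$
Y(x,x)\le4\,\mathbb E\operatorname{tr}(T\Pi_1T\Pi_2)\le4\,\mathbb E\,\mathcal E(\mathcal P_{12})\le8h\,\mathbb EH(\mathcal P). \tag{16}
$$

By subadditivity, each generating set of measure $\mu$ contributes at most $\mu\log(e/\mu)$ to $H(\mathcal P)$. Fix $s'$ with $m'=m'(s')>0$, and let $\mu(z)=\gamma\{s:k(s,s')>z\}$, whose integral is $m'$. Apply the inequality $\mu\log(e/\mu)\le y+\mu\log(1/y)$ with $y=m'/(1+z)^2$. This gives
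$$
\int_0^\infty\mu(z)\log\frac e{\mu(z)}\,dz\le m'\log\frac e{m'}+2\,\mathbb E_s\big[k\log(1+k)\big].
$$
Since $\sqrt{m'}\log(e/m')\le2$, Lemma 3 yields
$$
\mathbb EH(\mathcal P)\le2x^{-2}\Big(\tau+\mathbb E_{s,s'}\big[k\log(1+k)\big]\Big)\le CI/x^2 .
$$
Together with (16), this proves (15).

*Step 4: integration.* For $y\le x$ we have $Y(x,y)\le Y(y,y)$. By (14) and (15),
$$
Z\le2I\int_0^1\min(V,Ch/y^2)\,dy\le C\sqrt{Vh}\,I .
$$
If $T$ is semidefinite, so is $\hat T$. Then $Y(x,y)$ is the inner product of $|\hat T|^{1/2}E_x|\hat T|^{1/2}$ and $|\hat T|^{1/2}E_y|\hat T|^{1/2}$. Hence $Y(x,y)^2\le Y(x,x)Y(y,y)$, and
$$
Z\le I\Big(\int_0^1\min\big(\sqrt V,\sqrt{Ch}/y\big)\,dy\Big)^2\le ChI\log^2(2+V/h).
$$
These estimates and Step 1 bound $\Lambda$. The bounds on $c^*$ follow from Theorem 1. ∎

### B. A solvable case: Hadamard module graphs

Take $q=2^{n+1}$ clusters of equal size, indexed by $(u,x)\in\{\pm1\}\times\mathbb F_2^n$. Define
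$$
\chi=uu'(-1)^{x\cdot x'},\qquad W=(1+\chi)/2 .
$$
This module graph is regular with $a=q/2$. In (2) we have
$$
\xi=\theta\chi,\qquad K=1+\theta,\qquad V=\theta^2,\qquad \nu^2=2\theta^2/q .
$$

**Theorem 3.** *For these models, as $q\to\infty$ and $\theta\to0$,*
$$
\Lambda\sim\frac{\theta^2}{2\log q},\qquad c^*\sim\frac{4\log q}{\theta^2}.
$$
*In particular, $c^*\Lambda\to2$, so the upper constant in (11) is optimal as $K\to1$.*

*Proof.* Write $b=B(\alpha)/\theta^2\in[-1,1]$, and apply Lemma 3 with $R=q/\log^6q$. Since $|\xi|=\theta$, we have $\mathcal B(k,k)\le\theta^2\tau^2$. Uniformly in $\alpha$,
$$
b\le\tau^2+\frac{8I}{\log^3q},\qquad
\tau\le\min\Big\{1,\ (1+o(1))\frac I{\log q}\Big\}. \tag{17}
$$
Thus $\Lambda\le(1+o(1))\theta^2/(2\log q)$. The diagonal coupling has $b=1$ and $I=\log q$, which gives the matching lower bound. Theorem 1 now gives the upper bound on $c^*$.

For the lower bound on $c^*$, we truncate the likelihood, as was done for Gaussian models in Refs. [20,21]. Let $L_\sigma=P_\sigma/Q$, and let $\sigma'$ be a posterior sample. The joint law of $(\sigma,\sigma',A)$ is
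$$
\pi(\sigma)\pi(\sigma')\,Q\,L_\sigma L_{\sigma'}/L .
$$
Put $j=\mathbb E_{s,t}\,w\log w=\theta^2/2+O(\theta^4)$. With probability tending to one, the following hold:

- $L\ge1/N$;
- both labelings have cluster sizes $N/q+o(N)$;
- both $\log L_\sigma$ and $\log L_{\sigma'}$ equal $cjN/2+o(N)$.

The first holds because $P(L<1/N)\le1/N$. The others follow from the law of large numbers, since $(\sigma',A)$ has the same law as $(\sigma,A)$.

For any $p\in[1/2,1]$, the probability that these conditions hold and $\hat\alpha$ equals a given table $\alpha$ is at most
$$
e^{-NI(\alpha)+(1-p)cjN+o(N)}\,\mathbb E_Q(L_\sigma L_{\sigma'})^p, \tag{18}
$$
where $(\sigma,\sigma')$ is any pair with that table. Write $w^p=v_0+v_1\chi$. Multiplying over vertex pairs gives
$$
\log\mathbb E_Q(L_\sigma L_{\sigma'})^p=\frac{cN}2\big(v_0^2+v_1^2b-1\big)+o(N).
$$
Taylor expansion gives
$$
v_0=1-\tfrac12p(1-p)\theta^2+O((1-p)\theta^4),\qquad v_1=p\theta+O((1-p)\theta^3).
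$$
The exponential rate of (18) is therefore
$$
-I+\frac{c\theta^2}2\Big[(1-p)^2+p^2b+O((1-p)\theta^2)\Big].
$$

Choose $p=1/(1+b_+)$, where $b_+=\max(b,0)$. The bracket is at most $(1+O(\theta^2))\,b_+/(1+b_+)$. By (17),
$$
\frac{b_+}{1+b_+}\le\frac\tau2+\frac{8I}{\log^3q}\le(1+o(1))\frac I{2\log q}.
$$
Fix $\eta>0$ and suppose that $c\le(1-\eta)\,4\log q/\theta^2$. For large $q$ and small $\theta$, the rate is at most $-\eta I(\alpha)/2$.

There are polynomially many tables in $N$, and each relevant one is within $o(1)$ of a coupling. Hence $\hat\alpha\to\gamma\otimes\gamma$ in probability, and Lemma 1(b) completes the proof. ∎

The lower constant in (11) is attained by two symmetric clusters, for which $\Lambda=\nu^2$ and $c^*=1/\nu^2$ [2,3].

The Hadamard example also shows how much a small second eigenvalue can guarantee. Lemma 3 with $R=e^2\sqrt V/\nu$ gives
$$
\Lambda\le\frac{CV}{1+\log(\sqrt V/\nu)} .
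$$
A regular module graph with $a=q/2$ is thus undetectable at every noise level when $c<C^{-1}\log(a/|\lambda_2|)$. This logarithm is of the right order. The noiseless Hadamard model has $c^*\le\frac{16}3\log q$ by (11), although its KS bound is $(a/\lambda_2)^2=q/2$.

### C. Another solvable case: detection without hierarchy

Take clusters of equal size indexed by $(i,u,z)\in[n]\times\{\pm1\}\times\{\pm1\}^n$. Join $(i,u,z)$ and $(i',u',z')$ in the module graph when $z'_i=u$ and $z_{i'}=u'$. Then $a=q/4$. At $\epsilon=0$,
$$
w=(1+uz'_i)(1+u'z_{i'}),\qquad K=4,\qquad V=3 .
$$

**Proposition 2.** *In this model, $\nu^2=1/n$ and $1/(Cn)\le h\le18/n$, while*
$$
\sqrt n/C\le c^*\le8\sqrt{n\log(2n)} .
$$

*Proof.* Let $f_j=u\mathbf 1\{i=j\}$. Then
$$
\xi=\sum_jf_jz'_j+\sum_jz_jf'_j+\sum_{j,l}(f_jz_l)(f'_lz'_j). \tag{19}
$$
The functions $\sqrt n f_j$, $z_j$ and $\sqrt n f_jz_l$ are orthonormal. Hence $\nu^2=1/n$, and (13) gives $h\ge1/(Cn)$.

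Let $U$ be the cell of a random cluster in a partition $\mathcal P$. By orthonormality, the three sums in (19) have, after coarse-graining, squared norms at most
$$
\frac1n\sum_l\|\Pi z_l\|^2,\qquad\frac1n\sum_l\|\Pi z_l\|^2,\qquad\frac1n\sum_{j,l}\|\Pi(f_jz_l)\|^2 .
$$
Conditioning additionally on $(i,u)$ bounds each of these by
$$
\frac1n\sum_l\mathbb E\big(\mathbb E[z_l\mid U,i,u]\big)^2\le\frac2n\,I(z;U\mid i,u)\le\frac{2H(\mathcal P)}n .
$$
Here $I(\,\cdot\,;\cdot\mid\cdot)$ is conditional mutual information, and we used Pinsker's inequality and the independence of the $z_l$. Thus $h\le18/n$, and (12) gives the lower bound on $c^*$.

For the upper bound, couple two clusters so that they share $(i,u)$ and their vectors $z$ have correlation $\rho$, independently in each coordinate. Then
$$
B=(1+\rho)^2-1\ge2\rho,\qquad I\le\log(2n)+n\rho^2 .
$$
Taking $\rho^2=\log(2n)/n$ gives $\Lambda\ge1/(2\sqrt{n\log(2n)})$. Theorem 1 with $K=4$ finishes the proof. ∎

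In this example the second eigenvalue and the best coarse-graining both suggest a threshold of order $n$, but the true threshold is $n^{1/2+o(1)}$. The exponent $1/2$ in (12) is therefore optimal. The exponent $1$ is attained by two symmetric clusters, for which $h=\nu^2/\log2$.

## V. Summary and discussion

For block models with equal expected degrees and bounded contrast, we determined the information-theoretic detectability threshold up to a factor that is independent of the pattern. The governing quantity is the entropic quotient $\Lambda$, of which the squared second eigenvalue is the local approximation. The link between hierarchy and detectability proposed in Ref. [12] holds in the form (12). For semidefinite patterns, the best coarse-graining gives the threshold up to logarithmic factors. For general patterns, the threshold can be nearly as small as the square root of that prediction.

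The restriction on the contrast cannot be dropped from (11). Consider the planted partition model with $w_{st}=(1+q\mathbf 1\{s=t\})/2$, so that $K=(q+1)/2$. The diagonal coupling gives $\Lambda\ge(q-1)/(8\log q)$. On the other hand, $c^*\ge1$, because the associated tree dies out for $c<1$ and nonreconstruction on the tree implies undetectability ([6], Theorem 2.1). Thus $c^*\Lambda$ can be as large as a constant times $K/\log K$, and the linear dependence on $K$ is optimal up to a logarithm.

Our results do not locate $c^*$ exactly within (11), and the estimator, a posterior sample, is not claimed to be efficient. We have not determined the correct power of the logarithm in the semidefinite case. It also remains open whether a comparably explicit quantity governs patterns of unbounded contrast, such as sparse module graphs without noise.
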